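# Revisiting the Null Distribution of Differentially Private Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lee and Kifer found the asymptotic null distribution of the chi-squared and likelihood ratio tests of independence when privacy noise is as large as sampling error. Their derivation expands four sums of logarithms to second order, and then uses another expansion to compare the two statistics. In this paper, we prove the full theorem by regrouping the terms of its limiting quadratic form. With estimated row probabilities and true column probabilities, this form is *exactly* a weighted sum of the squared residuals, at every sample size. The estimated margins therefore never have to be linearized, and the only calculus needed is one scalar integral. The noise may have any fixed distribution. We also obtain the companion results for sample proportions and goodness of fit.

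## 1 Introduction

A contingency table can be released under differential privacy by adding noise to its cells. A test of independence run on the released table must account for this noise, or its $p$-values will be unreliable. Wang, Lee and Kifer (2015), hereafter WLK, do so by letting the noise grow like $\sqrt n$, where $n$ is the sample size.

Their main result is their Theorem 3. It involves the quadratic form

$$
Q_{a,b}(M)=\sum_{ij}\frac{M_{ij}^2}{a_ib_j}-\sum_i\frac{M_{i\bullet}^2}{a_i}-\sum_j\frac{M_{\bullet j}^2}{b_j}+M_{\bullet\bullet}^2, \tag{1}
$$

where $a,b$ are positive probability vectors and $\bullet$ denotes summation over an index. Suppose the cell probabilities are $p_iq_j$, the noisy table is $\widetilde T$, and $X=(\widetilde T-npq^t)/\sqrt n$. The theorem says that both test statistics have the same limiting distribution as $Q_{p,q}(X)$, and that $p,q$ may be replaced by estimates.

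The difficulty is that the expected counts $E_{ij}=\widetilde T_{i\bullet}\widetilde T_{\bullet j}/\widetilde T_{\bullet\bullet}$ are nonlinear in the data. We avoid approximating them by pairing the *observed* row proportions $\hat p$ with the *true* column probabilities $q$. This gives the identity

$$
Q_{\hat p,q}(X)=\sum_{ij}\frac{(\widetilde T_{ij}-E_{ij})^2}{n\hat p_iq_j}. \tag{2}
$$

The left side has the required limit. The right side differs from each test statistic only in its denominators.

**Example 1.1 (The identity on one table).** Let $n=100$, $p=q=(1/2,1/2)$, and

$$
\widetilde T=\begin{pmatrix}40&26\\20&24\end{pmatrix},\quad\text{so that}\quad
X=\begin{pmatrix}1.5&0.1\\-0.5&-0.1\end{pmatrix},\quad
E=\begin{pmatrix}36&30\\24&20\end{pmatrix}.
$$

Noise has moved the total to $110$, and $\hat p=(0.6,0.4)$. The left side of (2) is $53/6-31/6-2+1=8/3$. Every residual is $\pm4$, so the right side is $16(2/30+2/20)=8/3$.

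Section 2 fixes notation and Section 3 compares our argument with earlier ones. Section 4 states the theorems and Section 5 concludes. The main theorem is proved in Appendices A and B, and its companions in Appendices C and D.

## 2 Preliminaries and Notations

Table dimensions are fixed throughout.

- $M_{i:}$ is row $i$ of $M$ and $M_{:j}$ is column $j$. Thus $M_{\bullet:}$ is the sum of the rows and $M_{:\bullet}$ is the sum of the columns. A single index $k$ runs over all cells of an array.
- $\Rightarrow$ denotes convergence in distribution and $\to_P$ denotes convergence in probability.

Besides the multivariate central limit theorem, we use Slutsky's theorem (Ferguson, 1996) in the following form. If $U_n\Rightarrow U$, if $C_n\to_P c$ for a constant $c$, and if $f$ is continuous at every point $(u,c)$, then $f(U_n,C_n)\Rightarrow f(U,c)$.

### 2.1 Review of Hypothesis Testing

**Definition 1 (Test statistics).** For positive observed counts $O$ and expected counts $E$, let

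$$
\chi^2=\sum_k\frac{(O_k-E_k)^2}{E_k},\qquad
LR=2\sum_k\Big(O_k\log\frac{O_k}{E_k}-O_k+E_k\Big).
$$

The three tests choose $O$ and $E$ as follows.

- **Independence:** $O=\widetilde T$ and $E_{ij}=\hat p_i\widetilde T_{\bullet j}$. The estimated margins are $\hat p_i=\widetilde T_{i\bullet}/\widetilde T_{\bullet\bullet}$ and $\hat q_j=\widetilde T_{\bullet j}/\widetilde T_{\bullet\bullet}$.
- **Sample proportions:** $O=(\widetilde T,\widetilde S)$ comes from samples of sizes $n_1,n_2$. Here $E=(n_1\hat\theta,n_2\hat\theta)$, where $\hat\theta=(\widetilde T+\widetilde S)/(n_1+n_2)$.
- **Goodness of fit:** $O=\widetilde T$ and $E=n\theta$ for a specified $\theta$.

The terms $-O_k+E_k$ are WLK's correction for noise. They sum to zero in the first two tests, where $LR$ is therefore the usual likelihood ratio statistic.

### 2.2 Review of Differential Privacy

An algorithm is $\epsilon$-differentially private if changing one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$. Adding independent Laplace$(2/\epsilon)$ variables to the cells of a table achieves this (Dwork et al., 2006). Our proofs use no property of the Laplace distribution.

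## 3 Related Work

The asymptotic regime and the limit theorems below are due to WLK, and our contribution is the proof. WLK expand the cell, row, column and total contributions to $LR$, cancel the constant and linear terms, and take limits in four groups of double-integral remainders. A separate expansion transfers the result to $\chi^2$. Gaboardi et al. (2016) independently developed private chi-squared tests. Kifer and Rogers (2017) use minimum chi-square theory to analyze different statistics, designed to keep the classical limits under Gaussian noise.

The shortest alternative we know is to adapt the classical linearization of the residuals, used for example by Rao and Scott (1981). One first applies the delta method to get

$$
(\widetilde T_{ij}-E_{ij})/\sqrt n=X_{ij}-p_iX_{\bullet j}-q_jX_{i\bullet}+p_iq_jX_{\bullet\bullet}+o_P(1).
$$

One then reduces the weighted sum of squares of these expressions to (1) by a two-way analysis of variance, and finally changes denominators. Albertus (2020, Section 2.1) gives an exact form of the first step for noiseless tables, whose total is $n$. We keep only the change of denominators. The other two steps are replaced by regrouping (1), so we need no formula for an individual residual in terms of $X$ and have no cross terms to cancel.

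The ingredients are classical. The form (1) is the interaction component in partitions of chi-squared (see Lancaster, 1949). Grouped by rows, with observed row weights, it is proportional to the "total minus pooled" heterogeneity statistic (see Snedecor and Cochran, 1967). Identity (2) is a version of the familiar link between that statistic and the contingency table statistic. For binary responses, Yagouti et al. (2026, Appendix B.3) also center at the true success probability while keeping random group weights. Comparing $LR$ with $\chi^2$ cell by cell is standard (see Cressie and Read, 1984), and our integral (5) is a form of Taylor's remainder. Our observation is that this algebra holds for real-valued tables with a random total, and leads directly to WLK's limit.

## 4 Private Hypothesis Testing

### 4.1 The Asymptotic Regime

Let $T\sim\text{Multinomial}(n,\theta)$ with every $\theta_k>0$. For a constant $\kappa$, put

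$$
\widetilde T=T+\kappa\sqrt n\,V,\qquad X=(\widetilde T-n\theta)/\sqrt n.
$$

The noise $V$ is independent of $T$, and its distribution does not depend on $n$. This includes Laplace noise and all the zero-mean, finite-variance noise that WLK allow.

To make substitution of an estimate for $\theta$ precise, we construct the limit explicitly. Let $G$ have independent standard normal entries and let $V^*$ be a copy of $V$, with $G$, $V^*$ and the noisy data independent. For a positive array $\eta$, define

$$
A(\eta)_k=\sqrt{\eta_k}\,G_k-\eta_k\sum_l\sqrt{\eta_l}\,G_l,\qquad W(\eta)=A(\eta)+\kappa V^*. \tag{3}
$$

These are continuous in $\eta$. When $\eta$ sums to one, $A(\eta)\sim N(0,\operatorname{diag}(\eta)-\eta\eta^t)$, with tables read as vectors.

Since $X=(T-n\theta)/\sqrt n+\kappa V$ has independent summands, the central limit theorem gives

$$
X\Rightarrow W(\theta),\qquad\text{and hence}\qquad \widetilde T/n\to_P\theta. \tag{4}
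$$

In particular, all noisy counts are positive with probability tending to one. We work on this event. Values assigned to statistics or estimates outside it do not affect any limit.

### 4.2 Relations between Likelihood Ratio and Chi-Squared Statistics

The first result lets us choose convenient denominators for both statistics at once.

**Theorem 1.** *Let $O,E,D$ be sequences of random arrays, positive with probability tending to one. Suppose $O_k/D_k\to_P1$ and $E_k/D_k\to_P1$ for every $k$, and put*

$$
H=\sum_k\frac{(O_k-E_k)^2}{D_k}.
$$

*If $H$ converges in distribution, then $\chi^2-H\to_P0$ and $LR-H\to_P0$, so all three have the same limit.*

The choice $D=E$ gives WLK's equivalence of the two statistics (their Theorem 2). The proof is in Appendix A.

### 4.3 The Asymptotic Distributions

The next three results are WLK's Theorems 3, 4 and 5, for arbitrary noise. They are proved in Appendices B, C and D.

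**Theorem 2 (Independence testing).** *In the regime of Section 4.1, let $\theta=pq^t$ for positive probability vectors $p,q$. Put $L(a,b)=Q_{a,b}(W(ab^t))$. Then, as $n\to\infty$,*

$$
\chi^2\Rightarrow L(p,q),\qquad LR\Rightarrow L(p,q),\qquad L(\hat p,\hat q)-L(p,q)\to_P0.
$$

*The last assertion also holds if the estimates are substituted only in the denominators of $Q$.*

Passing from $L(p,q)$ to $L(\hat p,\hat q)$ is WLK's replacement of $\theta_{ij}$ by $\widetilde T_{i\bullet}\widetilde T_{\bullet j}/\widetilde T_{\bullet\bullet}^2$.

**Theorem 3 (Test of sample proportions).** *Let $\widetilde T,\widetilde S$ be independent noisy tables as in Section 4.1, with a common $\theta$ and sample sizes $n_1,n_2\to\infty$. Each may have its own noise distribution and constant $\kappa$. Let $W^1,W^2$ be the corresponding independent versions of (3), and put*

$$
\lambda=\frac{n_1}{n_1+n_2},\qquad
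R_{\lambda,\eta}(x,y)=\sum_j\frac{(\sqrt{1-\lambda}\,x_j-\sqrt\lambda\,y_j)^2}{\eta_j},\qquad
K_\lambda(\eta)=R_{\lambda,\eta}\big(W^1(\eta),W^2(\eta)\big).
$$

*Then $\mathbb Ef(\chi^2)-\mathbb Ef(K_\lambda(\theta))\to0$ for every bounded continuous $f$, and likewise for $LR$. Moreover, $K_\lambda(\hat\theta)-K_\lambda(\theta)\to_P0$. This also holds if $\hat\theta$ is substituted only in the denominators.*

No condition on $n_1/n_2$ is needed. The entries of $\hat\theta$ may sum to more than one, in which case $\operatorname{diag}(\hat\theta)-\hat\theta\hat\theta^t$ is not a covariance matrix. Formula (3) still defines the substitution in that case.

**Theorem 4 (Goodness of fit).** *In the regime of Section 4.1, both goodness-of-fit statistics converge in distribution to $\sum_kW(\theta)_k^2/\theta_k$.*

## 5 Conclusions

The null distribution of the private independence tests follows from one exact identity and a change of denominators. The sampling model and the noise enter only through the convergence of $X$. The same proof therefore shows that both statistics converge to $Q_{p,q}(U)$ whenever $(\widetilde T-npq^t)/\sqrt n\Rightarrow U$, whatever mechanism produced the table.

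## A Proof of Theorem 1

For $x,y>0$, the mean value theorem for integrals gives

$$
2\Big(x\log\frac xy-x+y\Big)=\int_y^x\frac{2(x-t)}{t}\,dt=\frac{(x-y)^2}{\xi} \tag{5}
$$

for some $\xi$ between $x$ and $y$, because $x-t$ does not change sign on the interval.

Hence term $k$ of either statistic is the nonnegative term $k$ of $H$ times a number between $D_k/O_k$ and $D_k/E_k$. Therefore $|\chi^2-H|$ and $|LR-H|$ are both at most $\delta H$, where

$$
\delta=\max_k\max\big\{|D_k/O_k-1|,\ |D_k/E_k-1|\big\}\to_P0.
$$

Slutsky's theorem gives $\delta H\to_P0$. ∎

## B Proof of Theorem 2

**The identity.** For a positive probability vector $a$ and a real vector $x$, expanding the square gives the variance formula

$$
v_a(x):=\sum_k\frac{(x_k-a_kx_\bullet)^2}{a_k}=\sum_k\frac{x_k^2}{a_k}-x_\bullet^2.
$$

The first expression shows that adding a multiple of $a$ to $x$ leaves $v_a(x)$ unchanged. The second lets us pair the four terms of (1) by rows or by columns:

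$$
Q_{a,b}(M)=\sum_i\frac{v_b(M_{i:})}{a_i}-v_b(M_{\bullet:})
=\sum_j\frac{v_a(M_{:j})}{b_j}-v_a(M_{:\bullet}).
$$

Take $(a,b)=(\hat p,q)$. Every row of $\widetilde T-\sqrt nX=npq^t$ is a multiple of $q$, and so is the sum of those rows. The row pairing therefore gives

$$
Q_{\hat p,q}(\widetilde T)=Q_{\hat p,q}(\sqrt nX)=n\,Q_{\hat p,q}(X).
$$

The vector $\widetilde T_{:\bullet}$ is a multiple of $\hat p$, so $v_{\hat p}(\widetilde T_{:\bullet})=0$. Since $E_{ij}=\hat p_i\widetilde T_{\bullet j}$, the column pairing gives

$$
Q_{\hat p,q}(\widetilde T)=\sum_j\frac{v_{\hat p}(\widetilde T_{:j})}{q_j}=\sum_{ij}\frac{(\widetilde T_{ij}-E_{ij})^2}{\hat p_iq_j}.
$$

Equating the two proves (2).

**The limit.** By (4), $X\Rightarrow W(pq^t)$ and $(\hat p,\hat q)\to_P(p,q)$. By Slutsky's theorem, the left side of (2) converges in distribution to $L(p,q)$. The right side is $H$ with $D_{ij}=n\hat p_iq_j$. Each of $\widetilde T_{ij}/n$, $E_{ij}/n$ and $D_{ij}/n$ tends in probability to $p_iq_j>0$, so Theorem 1 gives the same limit for $\chi^2$ and $LR$.

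**The substitution.** By (1) and (3), $L(a,b)-L(p,q)$ is a continuous function of $(G,V^*,a,b)$ that vanishes at $(a,b)=(p,q)$. By Slutsky's theorem, its value at $(\hat p,\hat q)$ tends to zero in probability. The same argument applies to $Q_{a,b}(W(pq^t))-L(p,q)$. ∎

## C Proof of Theorem 3

It suffices to prove each assertion along a further subsequence of any given subsequence. We may therefore assume $\lambda\to\lambda_0\in[0,1]$.

Put $X^1=(\widetilde T-n_1\theta)/\sqrt{n_1}$ and $X^2=(\widetilde S-n_2\theta)/\sqrt{n_2}$. By (4) and independence, $(X^1,X^2)\Rightarrow(W^1(\theta),W^2(\theta))$ and $\hat\theta\to_P\theta$. The residuals are

$$
\widetilde T-n_1\hat\theta=-(\widetilde S-n_2\hat\theta)=(1-\lambda)\widetilde T-\lambda\widetilde S
=\sqrt{\frac{n_1n_2}{n_1+n_2}}\,\big(\sqrt{1-\lambda}\,X^1-\sqrt\lambda\,X^2\big).
$$

The choice $D=(n_1\theta,n_2\theta)$ meets the ratio conditions of Theorem 1 and gives $H=R_{\lambda,\theta}(X^1,X^2)\Rightarrow K_{\lambda_0}(\theta)$. Thus $\chi^2$ and $LR$ have this limit, as does $K_\lambda(\theta)$ by continuity. This proves the first assertion.

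Both substitution claims follow from continuity and Slutsky's theorem as in Appendix B, since $(\lambda,\hat\theta)\to_P(\lambda_0,\theta)$. ∎

## D Proof of Theorem 4

Take $D=E=n\theta$. By (4), $O_k/D_k\to_P1$ and $H=\sum_kX_k^2/\theta_k\Rightarrow\sum_kW(\theta)_k^2/\theta_k$. Theorem 1 completes the proof. ∎
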